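# The Bit Cost of General-Sum Acceleration of Optimistic Gradient Descent Ascent in Invertible Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Montbrun and Renault showed that Optimistic Gradient Descent Ascent (OGDA) solves a bilinear min-max problem with matrix $A$ at the best possible ratio $1/\sqrt2$, once the second player is given the payoff matrix $B=-(A^\dagger)^T$. We determine how much information about $A$ an accelerating matrix $B$ must contain. Let $A$ be $n\times n$ with singular values in $[1/\kappa,1]$, and let $B$ be picked from a finite list fixed in advance. We ask for the ratio $1-1/T$, where $T_0\le T\le\kappa$ and $T_0>2+\sqrt2$ is fixed. As $\kappa\to\infty$, uniformly in $n\ge2$ and $T$, the shortest list is indexed by
$$\tfrac12\lfloor n^2/4\rfloor\log_2(\kappa/T)+o(n^2\log\kappa)$$
bits. The construction matching our lower bound has an iteration count independent of the dimension. By comparison, zero-sum OGDA after a listed change of variables needs $\frac12\lfloor n^2/4\rfloor\log_2(\kappa^2/T)$ bits, up to the same error. For a fixed ratio, a listed general-sum payoff therefore saves asymptotically half of the bits, and no more.

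## 1 Introduction

Bilinear games are the standard test for algorithms in min-max optimization. Consider the problem $\min_y\sup_x g(x,y)$, where $g(x,y)=x^TAy+b^Tx+c^Ty$ and $A\in\mathbb R^{n\times n}$ is invertible with condition number $\kappa$. Its solution is $y^*=-A^{-1}b$. OGDA converges to this solution, but even with the best step size its geometric ratio is $1-\Theta(\kappa^{-2})$ [5, 17].

De Montbrun and Renault [5] proposed to keep the algorithm and change the game. Player 1 keeps the payoff $g$, while player 2 now maximizes $x^TBy$ for a matrix $B$ of our choice. OGDA becomes
$$\begin{cases}x_{t+1}=x_t+2\eta(Ay_t+b)-\eta(Ay_{t-1}+b),\\ y_{t+1}=y_t+2\eta B^Tx_t-\eta B^Tx_{t-1}.\end{cases}\tag{1}$$
For every invertible $B$, the unique Nash equilibrium is $(0,y^*)$. They prove that $B=-(A^{-1})^T$ gives the ratio $1/\sqrt2$, whatever $\kappa$ is.

This choice hands the whole inverse of $A$ to player 2, and one would like to use a much coarser matrix. In (1), the rule of player 2 depends on $A$ only through $B$ and the scalar $\eta$. So we ask how many bits about $A$ the matrix $B$ must carry in order to guarantee the ratio $1-1/T$. Below, $q=\lfloor n^2/4\rfloor$ and $T$ lies between a constant $T_0>2+\sqrt2$ and $\kappa$.

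Section 2 treats the zero-sum benchmark. The game of [5] is equivalent to a zero-sum game in other coordinates, so one may doubt that general-sum games offer more than preconditioning. Proposition 2.2 shows that a change of coordinates costs $\frac q2\log_2(\kappa^2/T)$ bits at leading order.

Section 3 contains the main results. Theorem 3.2 shows that every way of encoding $B$ needs $\frac q2\log_2(\kappa/T)$ bits at leading order. Theorem 3.3 gives an encoding that attains this bound. Approximate inverses cannot attain it, since they need twice as many bits.

Section 4 illustrates the saving in dimension 2 and discusses the limits of the model. Section 5 concludes, and the Appendix contains all proofs.

**Other Related Works.** The last iterate of OGDA in bilinear zero-sum games was studied by Daskalakis et al. [4], and tuned rates were computed in [5, 17]. Convergence in general-sum games where $B^TA$ has negative spectrum was also proved by Anagnostides et al. [1]. Hadiji and Sachs [7] study the corresponding stability question for optimistic exponential weights. The lower bounds of [2, 10] count iterations in the unmodified game, and [14] counts the bits of quantized gradients. To our knowledge, the description length of an accelerating payoff matrix has not been bounded before. The closest notion we know is Mårtensson's unmixing sets [13]. These are finite lists containing a stabilizing multiplier for every invertible matrix, with no requirement on the rate.

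Several of our tools are classical. Horn [9] showed that a unitary factor can equalize the moduli of the eigenvalues of a matrix, and our lower bound measures how rare such factors are. It uses the Jacobian of the real Schur decomposition, as in Edelman [6], and the Gindikin–Karpelevich formula [8]. The square root behind our factor $1/2$ is the one familiar from the decay of Harish-Chandra's spherical function. Related comparisons of eigenvalues and singular values of invariant random matrices appear in [11, 15]. Our construction adapts pole placement in block companion form [12, 16] and the successive rounding of Babai [3].

**Notations 1.1.** Logarithms are natural unless a base is indicated, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathrm{Sp}(M)$ for the spectrum, $\rho(M)$ for the spectral radius, and
$$\mathrm{cond}(M)=\|M\|\,\|M^{-1}\|,\qquad \mathrm{spread}(M)=\rho(M)\,\rho(M^{-1}).$$
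Both are $+\infty$ if $M$ is singular. The set of real $n\times n$ matrices with singular values in $[1/\kappa,1]$ is $\mathcal A(n,\kappa)$. Throughout, $n\ge2$, the constant $T_0>2+\sqrt2$ is fixed, and
$$q=\lfloor n^2/4\rfloor,\qquad \ell=\log(\kappa/T).$$

## 2 Zero-Sum Games after a Change of Variables

### 2.1 The ratio of convergence

Put $Z_t=(x_t,y_t,x_{t-1},y_{t-1})$ and $Z^*=(0,y^*,0,y^*)$. Then (1) reads $Z_{t+1}-Z^*=\Lambda(Z_t-Z^*)$, where
$$\Lambda=\Lambda_{A,B,\eta}=\begin{pmatrix}I+2H&-H\\ I&0\end{pmatrix},\qquad H=\eta\begin{pmatrix}0&A\\ B^T&0\end{pmatrix}.$$
We say that the game $(A,B)$ *has time $T$* if $\rho(\Lambda_{A,B,\eta})\le1-1/T$ for some $\eta>0$. The step size may thus be tuned to $A$ for free. The optimal ratio $1/\sqrt2$ corresponds to $T=2+\sqrt2$.

### 2.2 The cost of preconditioning

The change of variables $x=P^T\tilde x$, $y=Q\tilde y$ turns the zero-sum game with matrix $A$ into the one with matrix $PAQ$. For $P=I$ and $Q=A^{-1}$, OGDA in the new variables has the same linear part as (1) with $B=-(A^{-1})^T$.

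**Definition 2.1.** $N_0(n,\kappa,T)$ is the smallest size of a list of pairs $(P,Q)$ of invertible matrices such that, for every $A\in\mathcal A(n,\kappa)$, one of the games $(PAQ,-PAQ)$ has time $T$.

Here both players use the exact matrix $A$, and only the pair $(P,Q)$ is paid for.

**Proposition 2.2.** *There is $C=C(T_0)$ such that for $T_0\le T\le\kappa$,*
$$\frac q2\log\frac{\kappa^2}T\ \le\ \log N_0(n,\kappa,T)\ \le\ \frac q2\log\frac{\kappa^2}T+n\log\log\kappa+Cn^2 .$$

## 3 General-Sum Games

### 3.1 Menus of payoff matrices

**Definition 3.1.** A *menu* is a finite set $\mathcal B\subset\mathbb R^{n\times n}$. We denote by $N(n,\kappa,T)$ the smallest size of a menu such that, for every $A\in\mathcal A(n,\kappa)$, one of the games $(A,B)$ with $B\in\mathcal B$ has time $T$.

Any scheme that writes $B$ with $k$ bits defines a menu of size at most $2^k$, whatever the encoder and the decoder compute. So $\lceil\log_2N\rceil$ is the number of bits needed.

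### 3.2 The optimal size of a menu

**Theorem 3.2.** *Let $T>1$ and $\ell\ge2$. There is a probability distribution on $\mathcal A(n,\kappa)$ such that, for every fixed matrix $B$,*
$$\mathbb P\big((A,B)\text{ has time }T\big)\le\mathbb P\big(\mathrm{spread}(B^TA)\le T\big)\le(e\ell)^{n^2}\Big(\frac T\kappa\Big)^{q/2}.$$
*Consequently,*
$$\log N(n,\kappa,T)\ge\frac q2\,\ell-n^2(1+\log\ell).$$

**Theorem 3.3.** *Let $T_0\le T\le\kappa$. In each case below there is a menu $\mathcal B$ with the following property. For every $A\in\mathcal A(n,\kappa)$ there is $B\in\mathcal B$ such that OGDA (1) with $\eta=1/2$ satisfies, for every $b$ and every initialization,*
$$\forall t\ge0,\qquad\|Z_t-Z^*\|\le\kappa^{C}\,(1-1/T)^t\,\|Z_0-Z^*\|.\tag{2}$$

*1) With $C$ depending only on $n$ and $T_0$,*
$$|\mathcal B|\le C\,(1+\ell)^n\,(\kappa/T)^{q/2}.$$

*2) For any $\varepsilon>0$, with $C$ depending only on $\varepsilon$ and $T_0$,*
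$$\log|\mathcal B|\le\frac q2\,\ell+\varepsilon\,n^2\log\kappa+Cn^2 .$$

**Corollary 3.4.** *As $\kappa\to\infty$, uniformly in $n\ge2$ and $T\in[T_0,\kappa]$,*
$$\log N=\frac q2\log\frac\kappa T+o(n^2\log\kappa),\qquad\log N_0=\frac q2\log\frac{\kappa^2}T+o(n^2\log\kappa).$$
*In particular, for fixed $T$, $\log N/\log N_0\to1/2$ uniformly in $n$. Moreover, for fixed $n$, $N=(\kappa/T)^{q/2+o(1)}$ as $\kappa/T\to\infty$ with $T\ge T_0$.*

### 3.3 Comments on Theorems 3.2 and 3.3

a) The table compares the methods, at leading order.

| Method | Time | Bits describing the modification |
|---|---|---|
| Zero-sum OGDA [5, 17] | $\Theta(\kappa^2)$ | none |
| $B=-(A^{-1})^T$ [5] | $2+\sqrt2$ | $n^2$ exact real numbers |
| Zero-sum, change of variables | $T$ | $\frac q2\log_2(\kappa^2/T)$ |
| Approximate inverse | $T$ | at least $q\log_2(\kappa/T)$ |
| Best menu (this paper) | $T$ | $\frac q2\log_2(\kappa/T)$ |

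b) By an approximate inverse we mean any $B$ with $\mathrm{cond}(B^TA)\le T$. The corresponding line is proved in Section A.2. An optimal menu must therefore use products $B^TA$ whose eigenvalues are clustered although their singular values are not.

c) Such products are far from normal, so the spectral radius alone could hide a long transient phase. Part 2) of Theorem 3.3 controls this phase. The error is reduced by a factor $\delta\in(0,1)$ after $T(C\log\kappa+\log(1/\delta))$ steps, in every dimension.

d) For fixed $n$, the size of the best menu stays bounded as $\kappa\to\infty$ if and only if $\kappa/T$ stays bounded. So a number of bits independent of $\kappa$ brings the time from $\kappa^2$ down to $\kappa$, which is the order of the best gradient methods in the unmodified game [2, 10]. Each further halving of the time costs about $n^2/8$ bits.

e) Theorem 3.2 is an average-case bound, so it also applies to randomized encoders. It also covers lists of triples $(P,Q,B)$ used through the games $(PAQ,B)$, because $B^TPAQ$ and $(QB^TP)A$ have the same spectrum.

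## 4 Illustration

### 4.1 Dimension 2

Let $R_\phi$ be the rotation of angle $\phi$. Take
$$A=R_\phi\,\mathrm{diag}(1,1/\kappa)\,R_\psi,\qquad B^T=-\sqrt\kappa\,R_\vartheta .$$
Then $-B^TA$ has determinant $1$ and trace $(\kappa^{1/2}+\kappa^{-1/2})\cos(\vartheta+\phi+\psi)$.

A grid of $O(\sqrt\kappa/\delta)$ angles $\vartheta$ always contains one for which this trace lies in $[2,2+\delta]$. Both eigenvalues are then real and close to $1$, so the ratio of OGDA is close to $1/\sqrt2$. By Proposition 2.2, a change of variables needs a list of size at least $\kappa/\sqrt T$ on $\mathcal A(2,\kappa)$.

Here $B$ is a multiple of a rotation, so it does not change the condition number at all. It sends the most expanded direction of $A$ close to the most contracted one, and the two scales average out over successive steps. The general construction arranges all the singular directions in cycles in the same way.

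### 4.2 Discussion and limitations

Our results concern square invertible matrices and OGDA with a constant step, run in exact arithmetic. We count bits and not operations: the encoder of Theorem 3.3 uses a singular value decomposition of $A$, and nets of matrices. The second-order terms in our two bounds do not match.

The lower bound is about matrices $B$ that are determined by their description. It does not cover a player 2 who may also multiply by the exact $A^T$, as in $B=PAQ$ with arbitrary listed $P$ and $Q$. That model is different: for $n=2$, the matrix $R_{\pi/2}AR_{\pi/2}^T$ is already proportional to $(A^{-1})^T$.

## 5 Conclusion

The inverse in the general-sum acceleration of [5] can be replaced by a matrix that is cheaper to describe, and we have found the optimal cost at leading order. For a fixed ratio and large $\kappa$, it is half the cost of a zero-sum change of variables. Two questions remain open: the second-order term, and the optimal cost in large dimension for the model $B=PAQ$.

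## References

[1] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. arXiv:2203.12056, 2022.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. arXiv:2001.00602, 2020.

[3] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.

[4] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. ICLR, 2018.

[5] É. de Montbrun, J. Renault. Optimistic gradient descent ascent in zero-sum and general-sum bilinear games. arXiv:2208.03085, 2022.

[6] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.* 60, 1997.

[7] H. Hadiji, S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.

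[8] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[9] A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.* 5, 1954.

[10] A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas. Linear lower bounds and conditioning of differentiable games. arXiv:1906.07300, 2019.

[11] M. Kieburg, H. Kösters. Exact relation between singular value and eigenvalue statistics. *Random Matrices Theory Appl.* 5, 2016.

[12] D. Luenberger. Canonical forms for linear multivariable systems. *IEEE Trans. Automat. Control* 12, 1967.

[13] B. Mårtensson. The unmixing problem. *IMA J. Math. Control Inform.* 8, 1991.

[14] A. Ramezani-Kebrya, K. Antonakopoulos, I. Krawczuk, J. Deschenaux, V. Cevher. Distributed extra-gradient with optimal complexity and communication guarantees. arXiv:2308.09187, 2023.

[15] N. K. Reddy. Lyapunov exponents and eigenvalues of products of random matrices. arXiv:1606.07704, 2016.

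[16] W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control* 12, 1967.

[17] G. Zhang, Y. Yu. Convergence of gradient methods on bilinear zero-sum games. arXiv:1908.05699, 2019.

## A Appendix: Proofs

### A.1 Preliminaries

For $u\in\mathbb R^m$, define
$$\omega(u)=\frac12\sum_{i<j}(u_i-u_j)=\sum_{k=1}^m(u_1+\dots+u_k)-\frac{m+1}2\sum_{i=1}^mu_i .$$
The coefficient of $u_i$ is $\frac{m+1}2-i$. These coefficients sum to $0$, and their absolute values sum to $\lfloor m^2/4\rfloor$. Hence
$$\omega(u)\le\tfrac12\lfloor m^2/4\rfloor\,(\max u-\min u).\tag{3}$$

Let $\chi_\mu(\lambda)=\lambda^2(1-\lambda)^2+\mu(1-2\lambda)^2$, and let $r(\mu)$ be the largest modulus of a root of $\chi_\mu$. By [5, Proposition 3.7], the eigenvalues of $\Lambda_{A,B,\eta}$ are the roots of the polynomials $\chi_\mu$ for $\mu\in\mathrm{Sp}(-\eta^2B^TA)$.

**Lemma A.1.** *For $0<\mu\le1/4$, we have $r(\mu)^2=\frac12(1+\sqrt{1-4\mu})$. If $(A,B)$ has time $T>1$, then $\mathrm{spread}(B^TA)\le T$.*

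*Proof.* Write $\mu=\frac14\sin^2w$ with $w=w_1+iw_2$. The roots of $\chi_\mu$ are $\frac12(1\pm e^{\pm iw})$. So
$$4r(\mu)^2=1+2e^{|w_2|}|\cos w_1|+e^{2|w_2|},\qquad4|\mu|=\sin^2w_1+\sinh^2w_2 .$$
The first claim is the case $w_2=0$.

Assume $r(\mu)\le1-1/T$. Then $e^{2|w_2|}<3$, so $4|\mu|\le\cosh^2w_2<4/3$. Also
$$1-1/T\ge r(\mu)^2\ge\tfrac12(1+\cos^2w_1)\ge1-2|\mu|.$$
Thus $\frac1{2T}\le|\mu|\le\frac13$, which gives the second claim. ∎

Since $r(1/4)=1/\sqrt2<1-1/T_0$, we can fix $\tau_0\in(1,2]$ and $c_0\in(0,1]$ such that $r(\frac1{4\tau_0})\le1-\frac{1+c_0}{T_0}$. For $T\ge T_0$, put
$$\tau=\max(\tau_0,T/16),\qquad\mathcal I=\Big[\frac1{4\tau},\frac14\Big],\qquad\Omega=\{z\in\mathbb C:\ r(z)\ge1-1/T\}.$$

**Lemma A.2.** *The distance between $\Omega$ and $\mathcal I$ is at least $c_0^4/(25T^4)$.*

*Proof.* By Lemma A.1, $r$ decreases on $\mathcal I$ and $r(\frac1{4\tau})\le1-\frac1{8\tau}$. For either value of $\tau$, we get $r(\mu)\le1-(1+c_0)/T$ on $\mathcal I$.

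Let $\mu\in\mathcal I$ and $z\in\Omega$, and let $\lambda$ be a root of $\chi_z$ with $|\lambda|\ge1-1/T$. Then $|\mu-z|=|\chi_\mu(\lambda)|/|1-2\lambda|^2$. If $|\lambda|\le2$, this is at least $(c_0/T)^4/25$. If $|\lambda|\ge2$, it is at least $(|\lambda|-1)^4/(2|\lambda|+1)^2\ge1/25$. ∎

### A.2 Proof of Proposition 2.2

The Haar measure of $PGL_n(\mathbb R)$ is invariant on both sides. By the Jacobian of the singular value decomposition, the measure of $\{\mathrm{cond}\le e^h\}$ is a constant multiple of
$$v(h)=\int_{h\ge\sigma_1\ge\dots\ge\sigma_n=0}\ \prod_{i<j}\sinh(\sigma_i-\sigma_j)\,d\sigma_1\cdots d\sigma_{n-1}.$$
Adding $h'\ge0$ to the first $\lfloor n/2\rfloor$ coordinates multiplies $q$ of the factors by at least $e^{h'}$, and leaves the others unchanged. So $v(h+h')\ge e^{qh'}v(h)$.

If $(PAQ,-PAQ)$ has time $T$, then $\mathrm{cond}(PAQ)\le\sqrt T$ by Lemma A.1. Each pair therefore serves a set of measure at most $v(\frac12\log T)$, and
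$$N_0\ge\frac{v(\log\kappa)}{v(\frac12\log T)}\ge\Big(\frac{\kappa}{\sqrt T}\Big)^q .$$
The same argument shows that a menu ensuring $\mathrm{cond}(B^TA)\le T$ has size at least $(\kappa/T)^q$, as claimed in Section 3.3.

For the upper bound, put $h=\log\kappa-\frac12\log(\tau/\tau_0)$ and $\delta=\frac12\log\tau_0$. Take a maximal $\delta$-separated subset $\mathcal X$ of $\{\mathrm{cond}\le e^h\}$ for the left-invariant pseudometric $\log\mathrm{cond}(X^{-1}X')$. Then $|\mathcal X|\le v(h+\delta)/v(\delta/2)$.

By the singular value decomposition, every $A\in\mathcal A(n,\kappa)$ is a product $A_1A_2$ with $\mathrm{cond}(A_1)\le e^h$ and $\mathrm{cond}(A_2)\le\sqrt{\tau/\tau_0}$. So some $X\in\mathcal X$ has $\mathrm{cond}(X^{-1}A)\le\sqrt\tau$. A suitable $\eta$ then puts the squared singular values of $\eta X^{-1}A$ in $\mathcal I$, and the zero-sum game with matrix $X^{-1}A$ has time $T$.

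By (3), $v(h+\delta)\le(2\log\kappa)^{n-1}e^{q(h+\delta)}$. Restricting all gaps $\sigma_i-\sigma_{i+1}$ to $[\frac\delta{4n},\frac\delta{2n}]$, and using $\prod_{k\le n}(k/n)\ge e^{-n}$, gives $v(\delta/2)\ge e^{-Cn^2}$. Since $h\le\frac12\log(32\kappa^2/T)$, the bound follows. ∎

### A.3 Proof of Theorem 3.2

For an invertible $M$, let $\sigma(M)$ be the non-increasing vector of the logarithms of its singular values. Write $M=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal, and put $u(M)=(\log R_{ii})_i$. A random matrix is *bi-invariant* if its law is unchanged by left and right multiplication by orthogonal matrices.

The first lemma replaces the eigenvalues by the vector $u$, which is additive under products.

**Lemma A.3.** *Let $X$ be bi-invariant with a Lebesgue density, and let $0\le s\le1$. Then*
$$\mathbb P(\mathrm{spread}(X)\le T)\le2^{\binom n2+n-1}\,T^{sq/2}\ \mathbb E\,e^{-s\,\omega(u(X))}.$$

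*Proof.* By averaging, we may take the density $f$ to be bi-invariant at every point.

Fix a partition $\pi$ of $\{1,\dots,n\}$ into intervals of length 1 or 2. There are at most $2^{n-1}$ of them. Let $\mathcal P$ be the group of invertible block upper triangular matrices, and $\mathcal H$ the group of block diagonal orthogonal matrices. For $Y\in\mathcal P$ with diagonal blocks $Y_1,Y_2,\dots$, list the eigenvalues $z_1,\dots,z_n$ block by block. Let $\mathcal E_\pi$ be the set of $Y\in\mathcal P$ whose $2\times2$ diagonal blocks have non-real eigenvalues, and for which
$$|z_1|\ge\dots\ge|z_n|\ge|z_1|/T .$$

*Step 1: two changes of variables.* Choose a representative $Q_F\in O(n)$ for each $F\in O(n)/\mathcal H$, smoothly on each piece of a finite measurable partition. Consider the maps
$$(F,Y)\mapsto Q_FY\qquad\text{and}\qquad(F,Y)\mapsto Q_FYQ_F^T .$$
The first is a bijection onto $GL_n(\mathbb R)$. By the ordered real Schur decomposition, every matrix with spread at most $T$ is an image under the second, for some $\pi$ and some $Y\in\mathcal E_\pi$.

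Let $\Theta=Q_F^T\,dQ_F$. Its blocks $\Theta_{ba}$ with $b>a$ are coordinates on the tangent space of $O(n)/\mathcal H$, and they define the invariant measure $dF$. Up to orthogonal factors, the differentials of the two maps are
$$\Theta Y+dY\qquad\text{and}\qquad\Theta Y-Y\Theta+dY .$$
The term $dY$ fills the block upper triangular part. For $b>a$, the block $(b,a)$ is $\Theta_{ba}Y_a$ in the first case and $\Theta_{ba}Y_a-Y_b\Theta_{ba}$ in the second, plus terms involving blocks of $\Theta$ further below the diagonal. The Jacobians are therefore
$$J_1(Y)=\prod|z_i|,\qquad J_2(Y)=\prod|z_i-z_j|,$$
where both products run over the pairs $i<j$ lying in different blocks. On $\mathcal E_\pi$ we have $J_2\le2^{\binom n2}J_1$.

Define $Y^\pi$ by $X=Q_FY^\pi$. It has density $f(Y)J_1(Y)\int dF$ on $\mathcal P$. Since $f(Q_FYQ_F^T)=f(Y)$, the area formula gives
$$\mathbb P(\mathrm{spread}(X)\le T)\le\sum_\pi\int dF\int_{\mathcal E_\pi}fJ_2\,dY\le2^{\binom n2}\sum_\pi\mathbb P(Y^\pi\in\mathcal E_\pi).$$

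*Step 2: the blocks of size 2.* The density of $Y^\pi$ is invariant under left multiplication by $\mathcal H$. So $Y^\pi=OR$, where $R$ is the triangular factor of $X$, and $O$ is uniform on $\mathcal H$ and independent of $R$. Write $u=u(X)$.

Consider a block $a=\{i,i+1\}$, and put $d_a=u_i-u_{i+1}$. For $O_aR_a$ to have non-real eigenvalues, $O_a$ must be a rotation, which has probability $1/2$. If its angle is $\phi$, the trace of $O_aR_a$ is $t\cos(\phi-\phi_0)$, where $\phi_0$ and $t\ge e^{u_i}+e^{u_{i+1}}$ depend only on $R$. The determinant is $e^{u_i+u_{i+1}}$. Non-real eigenvalues thus require $|\cos(\phi-\phi_0)|<1/\cosh(d_a/2)$. As $\frac2\pi\arcsin y\le y$ on $[0,1]$, their probability given $R$ is at most
$$\frac1{2\cosh(d_a/2)}\le e^{-|d_a|/2}.$$

Let $\bar u$ be obtained from $u$ by averaging within each block. On the event $Y^\pi\in\mathcal E_\pi$ we have $\log|z_i|=\bar u_i$, so $\omega(\bar u)\le\frac q2\log T$ by (3). Moreover $\omega(u)=\omega(\bar u)+\frac12\sum_ad_a$. Since the blocks of $O$ are independent,
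$$\mathbb P(Y^\pi\in\mathcal E_\pi)\le\mathbb E\Big[T^{sq/2}e^{-s\omega(\bar u)}e^{-\frac12\sum_a|d_a|}\Big]\le T^{sq/2}\,\mathbb E\,e^{-s\omega(u)} .\qquad∎$$

We use the following case of the Gindikin–Karpelevich formula for $SL_n(\mathbb R)$ [8, Chapter IV, §6]. Let $V$ be uniform on $O(n)$, and let $V_{[k]}$ be its upper left $k\times k$ corner. For $s<1$,
$$\mathbb E\prod_{k=1}^n|\det V_{[k]}|^{-s}=\prod_{i<j}\frac{\mathrm{Beta}\big(\frac12,\frac{(1-s)(j-i)}2\big)}{\mathrm{Beta}\big(\frac12,\frac{j-i}2\big)}.\tag{4}$$

**Lemma A.4.** *Let $M$ be invertible, $Q$ uniform on $O(n)$, and $0\le s<1$. Then*
$$\mathbb E\,e^{-s\,\omega(u(MQ))}\le(1-s)^{-\binom n2}e^{-s\,\omega(\sigma(M))}.$$

*Proof.* Write $\sigma=\sigma(M)$ and $u=u(MQ)$. We have $MQ=U\,\mathrm{diag}(e^{\sigma_i})\,V$, with $U$ fixed and $V$ uniform on $O(n)$. The first $k$ columns of $MQ$ span a parallelotope of volume $e^{u_1+\dots+u_k}$. By the Cauchy–Binet formula,
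$$e^{u_1+\dots+u_k}\ge e^{\sigma_1+\dots+\sigma_k}\,|\det V_{[k]}|,$$
with equality for $k=n$. Hence $\omega(u)\ge\omega(\sigma)+\sum_k\log|\det V_{[k]}|$.

The function $x\,\mathrm{Beta}(\frac12,x)=\sqrt\pi\,\Gamma(x+1)/\Gamma(x+\frac12)$ is increasing. So each factor in (4) is at most $1/(1-s)$. ∎

We can now prove the theorem. Let $A$ be uniform on the open set of matrices whose $\lfloor n/2\rfloor$ largest singular values lie in $(e^{-1/2},1)$, and whose other singular values lie in $(1/\kappa,e^{1/2}/\kappa)$. Then $A$ is bi-invariant with a density, and
$$\omega(\sigma(A))\ge\frac q2(\log\kappa-1).$$
The first inequality of the theorem follows from Lemma A.1. For the second, we may assume that $B$ is invertible.

Let $U$ be uniform on $O(n)$ and independent of $A$, and put $X=UB^TA$. This matrix is bi-invariant with a density. It is similar to $B^TAU$, which has the law of $B^TA$.

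In the decomposition $A=QR$, the factor $Q$ is uniform and independent of $R$. So
$$u(X)=u(B^TQ)+u(A),$$
and the two terms are independent. We apply Lemma A.4 to the first term, using $\omega(\sigma(B^T))\ge0$. We also apply it to the second, since $A$ has the law of $AU$. With Lemma A.3, this gives
$$\mathbb P(\mathrm{spread}(B^TA)\le T)\le2^{\binom n2+n-1}(1-s)^{-n(n-1)}e^{-sq(\ell-1)/2}.$$
Take $s=1-1/\ell$, so that $s(\ell-1)\ge\ell-2$. Since $2^{\binom n2+n-1}e^q\le e^{n^2}$, the right-hand side is at most $(e\ell)^{n^2}e^{-q\ell/2}$. A union bound over the menu gives the bound on $N$. ∎

### A.4 Proof of Theorem 3.3

In this section, $J\ge2$ is a number of blocks. Constants $C$, and those hidden in $O(\cdot)$, depend only on $J$ and $T_0$. They never depend on the size of the blocks. Since $\kappa>3$, constant factors can be absorbed in $\kappa^C$.

#### A.4.1 Reduction to a resolvent bound

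For a row $f=(f_1,\dots,f_J)$ of $d\times d$ blocks, define
$$\mathcal C(f)=\begin{pmatrix}f_1&\cdots&f_{J-1}&f_J\\ I&&&0\\&\ddots&&\vdots\\&&I&0\end{pmatrix},\qquad p_f(z)=z^JI-\sum_{k=1}^Jf_kz^{J-k}.$$
We write $|\cdot|$ for the largest operator norm of a block. It is equivalent to $\|\cdot\|$ up to a factor $J$.

In the system $(z-\mathcal C(f))x=y$, the last $J-1$ rows give $x_k=zx_{k+1}-y_{k+1}$. Substituting in the first row expresses $p_f(z)x_J$ in terms of $y$. So, whenever $p_f(z)$ is invertible,
$$\|(z-\mathcal C(f))^{-1}\|\le C(1+|z|)^{2J}(1+|f|)\big(1+\|p_f(z)^{-1}\|\big).\tag{5}$$

For $R\ge1$, we say that a real matrix $K$ is *$R$-good for $A$* if $\|K\|\le R$ and, for all $z\in\Omega$, the matrix $z-KA$ has an inverse of norm at most $R$.

**Lemma A.5.** *Let $K$ be $R$-good for $A\in\mathcal A(n,\kappa)$. With $B=-4K^T$ and $\eta=1/2$, we have $\|\Lambda^t\|\le C\kappa R^3(1-1/T)^t$ for all $t\ge0$.*

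*Proof.* We have $\Lambda=\mathcal C(I+2H,-H)$. The associated polynomial is $(2\lambda-1)(\zeta-H)$, where $\zeta=\lambda(\lambda-1)/(2\lambda-1)$.

Let $|\lambda|\ge1-1/T$. Then $|2\lambda-1|\ge\sqrt2-1$. Also $z=-\zeta^2$ belongs to $\Omega$, because $\chi_z(\lambda)=0$. Since $H^2=-\mathrm{diag}(AK,KA)$,
$$(\zeta-H)^{-1}=-(\zeta+H)\,\mathrm{diag}\big(A(z-KA)^{-1}A^{-1},\ (z-KA)^{-1}\big).$$
So $\lambda$ is not an eigenvalue of $\Lambda$. On the circle $|\lambda|=1-1/T$, (5) gives $\|(\lambda-\Lambda)^{-1}\|\le C\kappa R^3$. Cauchy's formula for $\Lambda^t$ concludes. ∎

#### A.4.2 A normal form and a rounding lemma

The next lemma is the key step. It shows that a constant precision on the singular vectors of $A$ is enough, however far apart the singular values are.

**Lemma A.6.** *There is $\delta=\delta(J)\in(0,\frac12]$ with the following property. Let $D=\mathrm{diag}(e^{s_1}I_d,\dots,e^{s_J}I_d)$ with $s_1\ge\dots\ge s_J$, and let $F,G$ be real with $\|F-I\|\le\delta$ and $\|G-I\|\le\delta$. Then there are a real matrix $Y$ with $\|Y-I\|\le\frac12$ and a real affine map $\Phi$ such that, for all $f$,*
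$$Y^{-1}\,\mathcal C(f)\,FDG\,Y=\mathcal C(\Phi(f))\,D .$$
*Moreover $|\Phi(0)|\le1$, and $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz for $|\cdot|$.*

*Proof.* Write $\mathcal C(f)=\mathcal Z+Ef$, where $\mathcal Z=\mathcal C(0)$ and $E$ is the first block column of the identity.

Block elimination gives $G=G_-G_+$, with $G_-$ block lower triangular and $G_+$ block upper triangular with identity diagonal blocks. Both are $I+O(\delta)$. Conjugation by $D$ does not increase the blocks on or below the diagonal, so $F'=F\,DG_-D^{-1}$ is $I+O(\delta)$. Since $G_+E=E$,
$$G_+\,\mathcal C(f)FDG\,G_+^{-1}=(\mathcal Z+\Delta+EfF')D,\qquad\Delta:=G_+\mathcal ZF'-\mathcal Z=O(\delta).\tag{6}$$

Let $\mathcal V$ be the space of block matrices $\xi$ with $\xi_{JJ}=0$ and $\xi_{i1}=0$ for $i>1$. Put $\xi'=D\xi D^{-1}$, and give $\mathcal V$ the norm $\max(|\xi|,|\xi'|)$. Let $\mathcal L\xi$ consist of the block rows $2,\dots,J$ of $\mathcal Z\xi'-\xi\mathcal Z$. Its blocks are
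$$\xi'_{ij}-\xi_{i+1,j+1}\qquad(1\le i<J,\ 1\le j\le J),$$
where blocks in column $J+1$ are zero. We bound $\xi$ along each diagonal.

- On and above the main diagonal, $\|\xi_{ij}\|\le\|\xi'_{ij}\|$. So $\|\xi'_{ij}\|\le|\mathcal L\xi|+\|\xi'_{i+1,j+1}\|$. Each such chain ends at a zero block, either in column $J+1$ or at $(J,J)$.
- Below the main diagonal, $\|\xi'_{ij}\|\le\|\xi_{ij}\|$. So $\|\xi_{i+1,j+1}\|\le|\mathcal L\xi|+\|\xi_{ij}\|$. Each such chain starts at a zero block in column 1.

Hence $\max(|\xi|,|\xi'|)\le J|\mathcal L\xi|$. The source and the target of $\mathcal L$ both have dimension $J(J-1)d^2$. So $\mathcal L$ is invertible, and its inverse has norm at most $J$, whatever $D$ is.

For $\delta$ small, the contraction principle now gives $\xi\in\mathcal V$ of norm $O(\delta)$ such that $\mathcal L\xi$ equals the block rows $2,\dots,J$ of $-\Delta(I+\xi')$. With $S=I+\xi$ and $S'=I+\xi'$, this says that
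$$(\mathcal Z+\Delta)S'-S\mathcal Z=Eg$$
for a block row $g=O(\delta)$. Define
$$\Phi(f)=S_{11}^{-1}(g+fF'S').$$
Since $SE=ES_{11}$ and $DS=S'D$, we get
$$(\mathcal Z+\Delta+EfF')DS=\big(S\mathcal Z+SE\,\Phi(f)\big)D=S\,\mathcal C(\Phi(f))\,D .$$
By (6), $Y=G_+^{-1}S$ gives the required identity. The matrices $Y$, $S_{11}^{-1}$ and $F'S'$ are $I+O(\delta)$, so the three bounds hold for $\delta$ small. ∎

The blocks of $f$ will be rounded with very different precisions. The next lemma prevents the coarse roundings from spoiling the fine ones.

**Lemma A.7.** *Let $\Phi$ be as in Lemma A.6, let $|\phi|\le C_1$, and let $h_1,\dots,h_J\in(0,1]$. For each $k$, let $\mathcal N_k$ be an $h_k$-net of the operator-norm ball of radius $2C_1+2+J$ in $\mathbb R^{d\times d}$. Then some $f\in\prod_k\mathcal N_k$ satisfies $\|\Phi_k(f)-\phi_k\|\le2Jh_k$ for all $k$.*

*Proof.* Relabel the indices so that $h_1\ge\dots\ge h_J$. Start from the solution of $\Phi(f)=\phi$. It exists by contraction and satisfies $|f|\le2C_1+2$.

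For $j=1,\dots,J$, move $f_j$ by at most $h_j$ to a point of $\mathcal N_j$. Then, keeping $f_1,\dots,f_j$ fixed, solve the equations $\Phi_k(f)=\phi_k$, $k>j$, for the remaining blocks, again by contraction.

Let $m$ be the total move during step $j$. For $k>j$, equation $k$ holds before and after the step, so $\|m_k\|\le\frac12|m|$. Thus $|m|=\|m_j\|\le h_j$. In particular, all blocks stay in the given ball.

Equation $k$ holds until step $k$ begins. From then on, $f$ moves by at most $Jh_k$, so $\Phi_k(f)$ moves by at most $\frac32Jh_k$. ∎

#### A.4.3 The menu when $J$ divides $n$

**Proposition A.8.** *Let $n=Jd$ and $T_0\le T\le\kappa$. There is a finite set $\mathcal K$ containing a $\kappa^C$-good matrix for every $A\in\mathcal A(n,\kappa)$, with*
$$\log|\mathcal K|\le\frac q2\,\ell+J\log(1+\ell)+Cn^2+\mathbf 1_{d\ge2}\,\frac{5n^2}J\log\kappa .$$

*Proof.* We build a matrix $K=e^a\tilde V\,\mathcal C(f)\,W$ and count the possible values of each factor. We use the standard volume bound. In an $m$-dimensional normed space with unit ball $\mathbb B$, a convex body $\mathcal D\supset\mathbb B$ has an $h$-net of size at most $(3/h)^m\,\mathrm{vol}(\mathcal D)/\mathrm{vol}(\mathbb B)$ for $h\le1$. All nets below are for the operator norm and are fixed in advance.

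*Step 1: coarse information.* Write $A=U\Sigma V^T$, with the singular values in non-increasing order, and split them into $J$ consecutive groups of size $d$. Let $e^{s_k}$ be the largest one in group $k$. Define $D$ and $\delta$ as in Lemma A.6.

Choose $\tilde V$ in a $\delta$-net of $\mathbb B$ with $\|\tilde V-V\|\le\delta$. There are at most $e^{Cn^2}$ possibilities.

The integers $\nu_i=\lceil\log(D_{ii}/\Sigma_{ii})\rceil$ are nonnegative, and their sum is at most $\nu^*=(d-1)\log\kappa+n$. So there are at most $2^{\nu^*+n}$ possible vectors $\nu$. The matrix $D\Sigma^{-1}U^T$ lies in the body $\mathrm{diag}(e^{\nu_i})\mathbb B$, which contains $\mathbb B$ and has volume at most $e^{n\nu^*}\mathrm{vol}(\mathbb B)$. Choose $W$ in a $\delta$-net of this body, with $\|W-D\Sigma^{-1}U^T\|\le\delta$. The logarithm of the number of possible $W$ is at most
$$(n+1)(d-1)\log\kappa+Cn^2\le\mathbf 1_{d\ge2}\,\frac{n^2}J\log\kappa+Cn^2.\tag{7}$$
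Now $WA\tilde V=FDG$, with $F=WU\Sigma D^{-1}$ and $G=V^T\tilde V$. Since $\|\Sigma D^{-1}\|\le1$, both are within $\delta$ of $I$. Let $Y$ and $\Phi$ be given by Lemma A.6.

*Step 2: target eigenvalues.* Put
$$\gamma=\frac{\log\tau_0}{J+1},\qquad\theta=\frac{\log(\tau/\tau_0)}{\log\kappa}\in[0,1],\qquad\mu_k=\tfrac14e^{\theta s_k-\gamma k}.$$
The intervals $[\mu_ke^{-\gamma/2},\mu_ke^{\gamma/2}]$ lie in $\mathcal I$ and have disjoint interiors. Also $(1-\theta)\log\kappa\le\ell+\log32$. Write
$$p(z)=\prod_{k=1}^J(z-\mu_k)=z^J-\sum_{k=1}^Jc_kz^{J-k}.$$

Let $\bar s$ be the mean of the $s_k$, and define
$$a=\lceil-(1-\theta)\bar s\rceil,\qquad w_k=e^{ka+s_1+\dots+s_k},\qquad\beta_k=ka+(1-\theta)(s_1+\dots+s_k).$$
As $s$ is non-increasing, $\beta_k\ge0$. The numbers $a$ and $\beta_k$ lie in $[0,C(1+\ell)]$, and $\beta_J\le J$. By (3),
$$\sum_k\beta_k=(1-\theta)\,\omega(s)+\frac{J(J+1)}2\big(a+(1-\theta)\bar s\big)\le\frac12\Big\lfloor\frac{J^2}4\Big\rfloor\ell+C.\tag{8}$$
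Since $1\le|c_k|/(\mu_1\cdots\mu_k)\le2^J$, we also have
$$C^{-1}e^{-\beta_k}\le|c_k|/w_k\le Ce^{-\beta_k}.\tag{9}$$

*Step 3: fine information.* For any $f$, put $K=e^a\tilde V\mathcal C(f)W$ and $\psi_k=w_k\Phi_k(f)$. Lemma A.6 and a diagonal conjugation give
$$KA=Y_1\,\mathcal C(\psi)\,Y_1^{-1},\qquad Y_1=\tilde V\,Y\,\mathrm{diag}(I,w_1I,\dots,w_{J-1}I),\qquad\mathrm{cond}(Y_1)\le\kappa^C .$$

Let $\alpha\in(0,1]$ be a tolerance, to be fixed in Step 4. Apply Lemma A.7 with $\phi_k=(c_k/w_k)I$, which is bounded by (9), and with $h_k=\alpha e^{-\lceil\beta_k\rceil}/C$ for a large constant $C$. By (9), we obtain $f$ such that
$$\|\psi_k-c_kI\|\le\alpha|c_k|\quad\text{for all }k.\tag{10}$$

The integers $a,\lceil\beta_1\rceil,\dots,\lceil\beta_J\rceil$ take at most $C(1+\ell)^J$ values in all. Given these integers, the logarithm of the number of possible $f$ is at most
$$d^2\sum_k\big(\beta_k+\log(C/\alpha)\big)\le\frac q2\,\ell+\frac{n^2}J\log\frac1\alpha+Cn^2.\tag{11}$$
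Here we used (8) and $d^2\lfloor J^2/4\rfloor\le q$.

*Step 4: $K$ is good.* Each factor of $K$ has norm at most $C\kappa$, so $\|K\|\le\kappa^C$. Put $\Pi(z)=\prod_k(|z|+\mu_k)$. By (10),
$$\|p_\psi(z)-p(z)I\|\le\alpha\,\Pi(z).$$
Moreover,
$$\frac{|z-\mu_k|}{|z|+\mu_k}\ge\tanh\frac\gamma4\quad\text{unless }\ \mu_ke^{-\gamma/2}<|z|<\mu_ke^{\gamma/2}.\tag{12}$$

If $d=1$, take $\alpha=\frac12\tanh(\gamma/4)^J$. By (12), the real polynomials $p_\psi$ and $p$ have the same sign at all points $\mu_ke^{\pm\gamma/2}$. So all $J$ roots of $p_\psi$ lie in $\mathcal I$. Lemma A.2 then gives $|p_\psi(z)|^{-1}\le\kappa^C$ on $\Omega$.

If $d\ge2$, let $z\in\Omega$. The exception in (12) occurs for at most one $k$. For this $k$ we have $|z|+\mu_k\le\frac12$, and Lemma A.2 bounds $|z-\mu_k|$ from below. So $|p(z)|\ge\Pi(z)/(C_2T^4)$ for a constant $C_2\ge1$. Take $\alpha=1/(2C_2T^4)$. Then $\|p_\psi(z)^{-1}\|\le2/|p(z)|\le\kappa^C$.

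In both cases $\|\mathcal C(\psi)\|\le C$. We use (5) when $|z|\le\|\mathcal C(\psi)\|+1$, and the Neumann series otherwise. This gives $\|(z-KA)^{-1}\|\le\kappa^C$ on $\Omega$, so $K$ is $\kappa^C$-good.

Finally, $\log(1/\alpha)\le C+4\cdot\mathbf 1_{d\ge2}\log\kappa$. Adding (7), (11), and the counts for $\tilde V$ and for the integers gives the bound on $|\mathcal K|$. ∎

#### A.4.4 End of the proof

Part 1) follows from Proposition A.8 with $J=n$ and $d=1$, together with Lemma A.5.

For part 2), fix $J=\max(2,\lceil10/\varepsilon\rceil)$. Assume first that $n=Jd+m$, with $d\ge2$ and $0\le m<J$. If $m>0$, we remove the $m$ extra columns as follows.

Let $0<h\le1/(2\kappa)$. Fix an $h$-net inside the set of $n\times m$ matrices with singular values in $[1/\kappa,1]$, of size at most $(3/h)^{nm}$. Let $\hat A$ be obtained from $A$ by replacing its first $m$ columns by the nearest point of this net. The QR decomposition of that point gives matrices $\hat Q$ and $R_{11}$, depending only on the point, such that
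$$\hat Q^T\hat A=\begin{pmatrix}R_{11}&R_{12}\\0&A_{22}\end{pmatrix}.$$
Here $\|R_{11}^{-1}\|\le\kappa$, $\|R_{12}\|\le1$, $\|A_{22}\|\le1$ and $\|A_{22}^{-1}\|\le\|\hat A^{-1}\|\le2\kappa$.

Let $K_{22}$ be the good matrix given by Proposition A.8 for $A_{22}\in\mathcal A(Jd,2\kappa)$, and put
$$K=\mathrm{diag}\big(\tfrac14R_{11}^{-1},K_{22}\big)\,\hat Q^T .$$
The matrix $K\hat A$ is block triangular, with diagonal blocks $\frac14I$ and $K_{22}A_{22}$. Since $\frac14\in\mathcal I$, Lemma A.2 shows that $K$ is $\kappa^{C_3}$-good for $\hat A$, with $C_3\ge1$ independent of $h$. Take $h=\frac12\kappa^{-2C_3}$. Then $\|KA-K\hat A\|\le\frac12\kappa^{-C_3}$, so $K$ is $2\kappa^{C_3}$-good for $A$.

Whether or not $m=0$, Lemma A.5 now gives a menu satisfying (2), with
$$\log|\mathcal B|\le\frac q2\,\ell+\frac{5n^2}J\log\kappa+C_4\,n\log\kappa+Cn^2 .$$
This proves part 2) for $n\ge n_0=\max(2J,2C_4/\varepsilon)$. The finitely many dimensions $n<n_0$ are covered by part 1), because $\log(1+\ell)-\varepsilon\log\kappa$ is bounded above by a function of $\varepsilon$. ∎

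### A.5 Proof of Corollary 3.4

The estimate (2) implies $\rho(\Lambda)\le1-1/T$, so the menus of Theorem 3.3 bound $N$ from above. Part 2) of that theorem, with $\varepsilon$ arbitrary, gives the upper estimate for $\log N$.

The lower estimate follows from Theorem 3.2 when $\ell\ge2$, since $\log\ell\le\log\log\kappa$. When $\ell<2$, it follows from $N\ge1$. The estimate for $N_0$ is Proposition 2.2. Since $n^2\le\frac92q$, the limit $1/2$ is uniform in $n$.

The last claim follows from Theorem 3.2 and part 1) of Theorem 3.3. ∎
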